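# Mesh-independent convergence rates of easily implemented iterative methods for planar variational inequalities with a gradient constraint

Claude

*Autonomous unpublished manuscript*

## 1. Diffusion-convection variational inequality with a gradient constraint

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $V=H_0^1(\Omega)$ and $K=\{v\in V:|\nabla v|\le1\text{ a.e.}\}$. We seek $u\in K$ such that

$$\langle Pu-f,v-u\rangle\ge0\quad\forall v\in K,\qquad \langle Pu,v\rangle=\int_\Omega a\,g_1(\nabla u)\cdot\nabla v\,dx+\int_\Omega b\,g_2(u,\nabla u)\,v\,dx.\tag{1}$$

The data satisfy $f\in L_2(\Omega)$, $a,b\in L_\infty(\Omega)$, $a\ge a_0>0$, and

$$\begin{cases}g_1\text{ is continuous},\quad |g_1(t)|\le c_0|t|,\quad (g_1(t_1)-g_1(t_2))\cdot(t_1-t_2)\ge\sigma_0|t_1-t_2|^2,\\ |g_2(s_1,t_1)-g_2(s_2,t_2)|\le\beta_1|s_1-s_2|+\beta_2|t_1-t_2|,\\ \sigma:=m-l_1-l_2>0.\end{cases}\tag{2}$$

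Here $m=a_0\sigma_0$, $l_1=\|b\|_\infty\beta_1c_f^2$, $l_2=\|b\|_\infty\beta_2c_f$, and $c_f$ is the Friedrichs constant. These assumptions hold throughout and make (1) uniquely solvable. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L_2$ product and norm, $\|\cdot\|_1$ for the $L_1$ norm, and $\|v\|_V=\|\nabla v\|$.

This is the setting of [A. Lapin, *Easily implemented iterative solution methods for a class of variational inequalities*], cited below as [Lapin]. Theorem 2 of that paper proves convergence, on a fixed mesh and without a rate, of a method that needs only a discrete Poisson solve and elementwise two-dimensional problems at each step. The usual rate estimates for such methods contain the $L_2$ norm of the discrete Lagrange multiplier, which under (2) can tend to infinity as the mesh is refined.

We prove rates with mesh-independent constants, with no assumption on the multiplier or on the regularity of $u$.

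* The averaged iterates of Lapin's method approximate $u$ in $V$ with error $O(n^{-1/3}+e_h)$, where $e_h$ is the Falk-type bound (5) for the discretization error.
* An accelerated variant, which replaces the Poisson solve by one application of a spectrally equivalent preconditioner, has last-iterate error $O(n^{-2/3}+e_h)$.
* On quasi-uniform meshes the corresponding distances to the discrete solution are $O(n^{-1/10})$ and $O(n^{-1/5})$.
* Up to a discretization term, the averaged constraint residuals are $O(n^{-5/6})$ and $O(n^{-5/3})$. These two exponents are exact for these methods.

## 2. Finite element approximation

Take a conforming triangulation of $\Omega$ with maximal diameter $h$. Let $V_h\subset V$ consist of the continuous piecewise linear functions and $Y_h\subset Y=L_2(\Omega)^2$ of the piecewise constant fields. Put $K_h=K\cap V_h$, and let $a_h,b_h,f_h$ be the elementwise means of $a,b,f$. The norm of $V_h^*$ is denoted by $\|\cdot\|_*$. Define

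$$\langle\nabla^*q,z\rangle=(q,\nabla z),\quad A_0=\nabla^*\nabla,\quad k_1(p)=a_hg_1(p),\quad \langle k_2(v,p),z\rangle=\int_\Omega b_hg_2(v,p)z\,dx,$$

and $P_hv=\nabla^*k_1(\nabla v)+k_2(v,\nabla v)$. The discrete solution $u_h\in K_h$ is determined by

$$\langle P_hu_h-f_h,v-u_h\rangle\ge0\quad\forall v\in K_h.\tag{3}$$

By (2),

$$(k_1(p)-k_1(q),p-q)\ge m\|p-q\|^2,\qquad \|k_2(v,p)-k_2(w,q)\|_*\le l_1\|v-w\|_V+l_2\|p-q\|.\tag{4}$$

Let $\theta$ be the indicator function of $\{q\in Y_h:|q|\le1\}$. We measure the violation of the constraint by

$$\delta(v)=\|(|\nabla v|-1)_+\|.$$

**Discretization error.** Put $F=f-Pu$. Following [R. Falk, Math. Comp. 28, 1974], set

$$e_h^2=\min_{v\in K_h}\big\{\|u-v\|_V^2+\|f_h-P_hv-F\|_*^2+\langle F,u-v\rangle\big\}.\tag{5}$$

All three terms are non-negative. For $v\in K_h$, (1), (3) and (4) give

$$\sigma\|u_h-v\|_V^2\le\langle f_h-P_hv-F,u_h-v\rangle+\langle F,u-v\rangle,$$

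so $\|u-u_h\|_V\le Ce_h$. On shape-regular meshes $e_h\to0$ as $h\to0$. Indeed, $K\cap C_0^\infty(\Omega)$ is dense in $K$, and for $w$ in this set the nodal interpolant $I_hw$, divided by $1+C(w)h$, lies in $K_h$.

## 3. Iterative methods and their rates of convergence

**Lapin's method.** Let $r=2m-l_2$ and $\tau_k\equiv\tau\in(0,r]$. Starting from $(u^0,\lambda^0)\in V_h\times Y_h$, compute

$$\begin{gathered}k_1(p^{k+1})+\partial\theta(p^{k+1})\ni\lambda^k,\\ r\nabla^*(\nabla u^{k+1}-p^{k+1})+k_2(u^k,p^{k+1})+\nabla^*\lambda^k=f_h,\\ \lambda^{k+1}=\lambda^k+\tau(\nabla u^{k+1}-p^{k+1}).\end{gathered}\tag{6}$$

This is method (8) of [Lapin] in function notation. We have restored the load term and taken the sign of the multiplier update from the general scheme (13) of that paper.

**Accelerated two-stage method.** Let $B:V_h\to V_h^*$ be symmetric with $A_0\le B\le\kappa A_0$, and let $\tau_k=m+\sigma k/(4\kappa)$. Compute

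$$\begin{gathered}k_1(p^{k+1})+(\tau_k-m)p^{k+1}+\partial\theta(p^{k+1})\ni\lambda^k+\tau_k\nabla u^k,\\ (\tau_k+m)B(u^{k+1}-u^k)+mA_0u^k+k_2(u^k,\nabla u^k)+\nabla^*\big(\lambda^k+\tau_k(\nabla u^k-p^{k+1})\big)=f_h,\\ \lambda^{k+1}=\lambda^k+\tau_k(\nabla u^{k+1}-p^{k+1}).\end{gathered}\tag{7}$$

**Implementation.** In both methods the inclusion decouples into strongly monotone two-dimensional problems, one per triangle. Method (6) then inverts $A_0$, while (7) applies $B^{-1}$ once.

After scaling, one step of any symmetric linear iteration for $A_0$ with energy contraction factor $q<1$ gives an admissible $B$ with $\kappa=(1+q)/(1-q)$. One symmetric multigrid cycle is an example. In contrast to Theorem 3 of [Lapin], the inner error need not be small.

**Rates.** Put

$$T_n=\sum_{k<n}\tau_k,\qquad \bar u^n=T_n^{-1}\sum_{k<n}\tau_ku^{k+1},$$

and define $\bar p^n$ and other averages in the same way. Thus $T_n=\tau n$ for (6), and $T_n\asymp\tau_n^2\asymp n^2$ for (7).

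The constants $c,C>0$ may depend on $\Omega$, the data in (1), $\tau$ or $\kappa$, and a bound for $\|u^0\|_V+\|\lambda^0\|$. They do not depend on $n$ or $h$.

**Theorem 1.** *For every conforming triangulation and every $n\ge1$, methods (6) and (7) satisfy*

$$\|\bar u^n-u\|_V\le C(T_n^{-1/3}+e_h),\tag{8}$$

$$\delta(\bar u^n)\le\|\nabla\bar u^n-\bar p^n\|\le C(T_n^{-5/6}+e_hT_n^{-1/2}).\tag{9}$$

*Method (7) also satisfies*

$$\|u^n-u\|_V\le C(n^{-2/3}+e_h).\tag{10}$$

**Theorem 2.** *On a quasi-uniform family of triangulations, with $C$ depending also on the quasi-uniformity constant, both methods satisfy*

$$\|\bar u^n-u_h\|_V\le CT_n^{-1/10},\qquad\|\nabla\bar u^n-\bar p^n\|\le CT_n^{-3/5}\qquad(n\ge1).$$

*Method (7) also satisfies $\|u^n-u_h\|_V\le Cn^{-1/5}$.*

Section 6 shows that the exponent $5/6$ in (9) is exact. We do not claim that the exponents in (8), (10) or Theorem 2 are optimal.

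**Earlier methods and results.** Fixed-mesh convergence theorems of Lapin's type are also proved in [E. Laitinen, A. Lapin and S. Lapin, Russian J. Numer. Anal. Math. Modelling 30, 2015] and [N. Kashtanov and A. Lapin, Izv. Vyssh. Uchebn. Zaved. Mat., 2015, no. 7].

Method (7) is a linearized form of Algorithm 2 of [M. Fortin and R. Glowinski, *Augmented Lagrangian methods*, 1983]. Acceleration by growing dual steps is known from [A. Chambolle and T. Pock, J. Math. Imaging Vision 40, 2011] and [Y. Xu, SIAM J. Optim. 27, 2017]. Their estimates contain the norm of an exact multiplier. A bounded multiplier exists for the classical torsion problem [H. Brezis, Arch. Rational Mech. Anal. 49, 1972]. For general data the multiplier is constructed in $L_\infty^*$; see [J. F. Rodrigues and L. Santos, arXiv:1809.02059].

Comparison with approximate multipliers is also known. It gives convergence without dual attainment in [X. Lu, C. Su and Z. Tan, arXiv:2612.42148, Theorem 3.5]. Rates under an assumed variational source condition are obtained in [K. Frick and M. Grasmair, arXiv:1204.0771]. The new point here is that such a condition always holds for (1), with a sharp exponent, and that a weaker one holds for (3) uniformly over quasi-uniform meshes.

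Mesh-independent estimates are available for the proximal Galerkin method with obstacle-type constraints [G. Fu, B. Keith, D. Kim, R. Masri and W. Pazner, arXiv:2602.14967]. Convergence of that method for gradient constraints is described as open in [I. Papadopoulos and P. Brubeck, arXiv:2610.13591]. We know of no earlier mesh-independent rate under (2) alone for a method built from Poisson solves and elementwise operations.

## 4. Distance to the constraint set

In this section constants depend only on $\Omega$ and, in the discrete case, on the quasi-uniformity constant. Functions are extended by zero outside $\Omega$. We put $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega)$ and denote discs by $D(x,\rho)$. *Clipping* $v$ to $\pm\phi$ means replacing it by $\max(-\phi,\min(v,\phi))$.

The first lemma is an auxiliary Lipschitz truncation, for which we claim no novelty. Truncation with an almost unchanged gradient bound goes back to [S. Müller, Trans. Amer. Math. Soc. 351, 1999]. The use of the invariance of the constraint is in the spirit of [H. Brezis and G. Stampacchia, Bull. Soc. Math. France 96, 1968].

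**Lemma 1.** *Let $0<\varepsilon\le1\le L$. Let $v$ be Lipschitz with $|v|\le Ld$ and $|\nabla v|\le L-\varepsilon+g$, where $g\ge0$ and $\|g\|\le\delta$. Then there is an $L$-Lipschitz function $w$ with $|w|\le Ld$ and*

$$|\{w\ne v\}|\le\delta^2\varepsilon^{-2},\qquad\|\nabla(v-w)\|_1\le(2L+1)^{1/2}\delta^2\varepsilon^{-3/2}.$$

*Proof.* Let $w$ be the $L_2(\mathbb R^2)$ projection of $v$ onto the closed convex set of $L$-Lipschitz functions in $L_2(\mathbb R^2)$. Clipping $w$ to $\pm Ld$ does not increase $|v-w|$, so $|w|\le Ld$ by uniqueness. Put $z=v-w$ and $E=\{z\ne0\}$. Then $(z,\tilde w-w)\le0$ for every admissible $\tilde w$.

Take $\tilde w=w(\cdot\pm y)$ and add the two inequalities. This gives $(z(\cdot+y)-z,\,w(\cdot+y)-w)\ge0$. Divide by $|y|^2$ and let $y\to0$ along each coordinate axis to obtain

$$(\nabla z,\nabla w)\ge0.\tag{11}$$

Next we show that $|\nabla w|=L$ a.e. in $E$. Suppose that $z(x)>0$ and that $w$ is differentiable at $x$ with $|\nabla w(x)|<L$. The function $\phi(y)=w(y)-w(x)+L|y-x|$ is non-decreasing along rays from $x$ and is at least a positive multiple of $|y-x|$ near $x$. Hence, for small $s>0$, the nonempty open set $\{\phi<s\}$ lies in $\{z>0\}$. Then $\tilde w=\max(w,\,w(x)+s-L|\cdot-x|)$ gives $(z,\tilde w-w)>0$, a contradiction. The case $z(x)<0$ is symmetric.

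Since $\nabla z=0$ a.e. outside $E$, (11) yields $L^2|E|\le\int_E\nabla v\cdot\nabla w\le L\int_E|\nabla v|$. Therefore

$$\varepsilon|E|\le\int_Eg\le\delta|E|^{1/2}.$$

So $|E|\le\delta^2/\varepsilon^2$ and $\int_Eg\le\delta^2/\varepsilon$. Using (11) again,

$$\|\nabla z\|^2\le\int_E(|\nabla v|^2-L^2)\le\int_E(2Lg+g^2)\le(2L+1)\delta^2/\varepsilon.$$

It remains to use $\|\nabla z\|_1\le|E|^{1/2}\|\nabla z\|$. ∎

To apply Lemma 1 we must control $|v|-d$. For a Lipschitz function $v$ vanishing outside $\Omega$, put

$$g=(|\nabla v|-1)_+,\qquad\delta=\|g\|,\qquad G=(M(g^2))^{1/2},$$

where $M$ is the Hardy–Littlewood maximal operator. The weak type inequality gives

$$|\{G>s\}|\le C\delta^2s^{-2}.\tag{12}$$

**Lemma 2.** *For such $v$, and for $x\in\Omega$, $t=d(x)$ and $0<\omega\le1$,*

$$|v(x)|\le t+C\omega^2t(1+G(x))+C\omega^{-1/2}\min\{\delta,\,tG(x)\}.$$

*Proof.* We average over a thin bundle of curves joining the exterior of $\Omega$ to a neighbourhood of $x$.

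Put $\rho=\omega^2t$. Since $\Omega$ is Lipschitz, there are a constant $\gamma=\gamma(\Omega)\in(0,1/2)$ and a point $y$ such that $D(y,2\gamma\rho)\cap\Omega=\emptyset$ and $\ell=|x-y|\in[t,t+\rho]$. Choose coordinates with $y=0$ and $x=(\ell,0)$. For $\xi\in(-1,1)^2$ and $0\le s\le1$ set

$$X(s,\xi)=\big(s\ell+\gamma\rho\xi_1,\ (\gamma\rho+\beta(s))\xi_2\big),\qquad\beta(s)=\omega t\min(s,1-s)^{2/3}.$$

These curves lie in $D(x,4t)$, start outside $\Omega$ and end at $x+\gamma\rho\xi$. Moreover,

$$\int_0^1\beta'^2\,ds\le C\omega^2t^2,\qquad\int_0^1\frac{ds}\beta\le\frac C{\omega t}.$$

Their lengths are thus at most $\ell+(2\ell)^{-1}\int\beta'^2\le t+C\rho$.

For fixed $\xi_1$, the map $(s,\xi_2)\mapsto X$ is injective with Jacobian $\ell(\gamma\rho+\beta)>0$. In particular the chain rule holds along almost every curve, and

$$|v(x+\gamma\rho\xi)|\le t+C\rho+\int_0^1g(X)|\partial_sX|\,ds.$$

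By Cauchy–Schwarz and the change of variables, the mean over $\xi$ of the last integral is at most

$$C\|g\|_{L_2(D(x,4t))}\Big(\int_0^1\Big(\frac\ell\beta+\frac{\beta'^2}{\gamma\rho\ell}\Big)ds\Big)^{1/2}\le C\omega^{-1/2}\min\{\delta,\,tG(x)\}.$$

Finally, by the standard potential estimate, $v(x)$ differs from the mean of $v(x+\gamma\rho\xi)$ by at most

$$C\int_{D(x,\rho)}\frac{|\nabla v(x')|}{|x-x'|}\,dx'\le C\rho\,M(|\nabla v|)(x)\le C\rho(1+G(x)).\qquad∎$$

The next error bound is the main step of the paper.

**Lemma 3.** *(a) For every $v\in V$,*

$$\inf_{w\in K}\|\nabla(v-w)\|_1\le C\big(\delta(v)^{4/5}+\delta(v)\big).$$

*(b) On quasi-uniform meshes, for every $v\in V_h$,*

$$\inf_{w\in K_h}\|\nabla(v-w)\|_1\le C\big(\delta(v)^{1/3}+\delta(v)\big).$$

*Proof.* Write $\delta=\delta(v)$. If $\delta=0$ take $w=v$, and if $\delta\ge1$ take $w=0$. Assume $0<\delta<1$.

**(a)** By density it suffices to treat $v\in C_0^\infty(\Omega)$. At points where $t=d(x)\ge\delta$ and $G(x)\le1$, Lemma 2 with $\omega=(\delta/t)^{2/5}$ gives

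$$|v(x)|\le H(t):=t+C_0\delta^{4/5}t^{1/5}.$$

We have $|\{x\in\Omega:d<s\}|\le Cs$. Together with (12), this shows that $S=\{|v|>H(d)\}$ has measure at most $C\delta$. It also gives $\int_\Omega d^{-4/5}<\infty$.

Put $\eta(t)=t/H(t)$. Then

$$0\le H\eta'=1-\eta H'\le1-\eta\le C_0(\delta/t)^{4/5}.$$

Let $v_1$ be $\eta(d)v$ clipped to $\pm d$. The clipping acts exactly on $S$, where $|\nabla v_1|\le1$ a.e. Almost everywhere in $\Omega\setminus S$,

$$|\nabla v_1|\le\eta(1+g)+1-\eta\le1+g,\qquad|\nabla(v-v_1)|\le(1-\eta)(2+g).$$

Consequently

$$\|\nabla(v-v_1)\|_1\le2\int_\Omega(1-\eta(d))+2|S|+\|g\|_1\le C\delta^{4/5}.$$

Apply Lemma 1 to $v_1$ with $\varepsilon=\delta^{4/5}$ and $L=1+\varepsilon$. It gives $w$ with $\|\nabla(v_1-w)\|_1\le C\delta^2\varepsilon^{-3/2}=C\delta^{4/5}$. Since $w/L\in K$ and $\|\nabla(w-w/L)\|_1\le\varepsilon|\Omega|$, part (a) follows.

**(b)** Interpolation does not preserve the gradient bound. We therefore truncate $v$, smooth the result, and insert it into $v$ only near a small set. Put $\varepsilon=\delta^{1/3}$ and $\rho=h\varepsilon^{-1/2}\ge h$.

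*Truncation.* Lemma 2 with $\omega=\varepsilon^{1/2}$ gives $|v|\le(1+C_1\varepsilon)d$ wherever $G\le\varepsilon^{5/4}$. Clip $v$ to $\pm(1+C_1\varepsilon)d$ and apply Lemma 1 with $L=1+(C_1+1)\varepsilon$. By (12), we obtain an $L$-Lipschitz function $w$ with

$$|w|\le Ld,\qquad|\{w\ne v\}|\le C\delta^2\varepsilon^{-5/2}.$$

*The exceptional set.* Call a triangle bad if $|\nabla v|>1+\varepsilon$ on it. There are at most $C\delta^2\varepsilon^{-2}h^{-2}$ bad triangles. Let $Z$ be the union of the closed bad triangles and $\{|v-w|>\rho\}$. Choose a maximal $2\rho$-separated subset of $Z$, with $N$ points.

At most $C$ of these points lie within distance $\rho$ of a given bad triangle. If a chosen point $x$ is farther than $\rho$ from all bad triangles, then $v$ is 2-Lipschitz on $D(x,\rho)$, so $v\ne w$ on $D(x,\rho/(L+2))$. These discs are disjoint. Hence

$$N\le C\delta^2(\varepsilon^{-2}h^{-2}+\varepsilon^{-5/2}\rho^{-2})\le C\delta^2\varepsilon^{-3}\rho^{-2}.$$

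The set $Z'=\{\operatorname{dist}(\cdot,Z)\le3\rho/\varepsilon\}$ is covered by $N$ closed discs of radius $5\rho/\varepsilon$. Thus $|Z'|\le C\delta^2\varepsilon^{-5}=C\varepsilon$.

*Smoothing.* Let $\varphi$ be the square of a smooth function supported in the unit disc, with $\int\varphi=1$, and let $\varphi_\rho=\rho^{-2}\varphi(\cdot/\rho)$. Put

$$\tilde w=\operatorname{sign}(w)(|w|-L\rho)_+,\qquad W=\varphi_\rho*\tilde w.$$

Then $W=0$ on $\partial\Omega$ and $|W-w|\le2L\rho$. Apply Cauchy–Schwarz with weight $\varphi_\rho$ to

$$\nabla^2W(x)=\int\nabla\varphi_\rho(x-y)\otimes(\nabla\tilde w(y)-\nabla W(x))\,dy.$$

Since $\int|\nabla\varphi|^2/\varphi<\infty$, this gives $|\nabla^2W|^2\le C\rho^{-2}(L^2-|\nabla W|^2)$. On each triangle, evaluating at a maximum point of $|\nabla^2W|$, we find

$$|\nabla I_hW|\le|\nabla W|+Ch|\nabla^2W|\le|\nabla W|+C\varepsilon^{1/2}(L-|\nabla W|)^{1/2}\le L+C\varepsilon.$$

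*Gluing.* Set

$$\chi=\big(1-\varepsilon\rho^{-1}(\operatorname{dist}(\cdot,Z)-h)_+\big)_+,\qquad w_h=v+I_h(\chi(W-v))\in V_h,$$

with $\chi=0$ if $Z$ is empty. Then $w_h=v$ outside $Z'$, and $w_h=I_hW$ on triangles meeting $Z$.

On any other triangle, $|\nabla v|\le1+\varepsilon$ and $|W-v|\le C\rho$. If $\chi_0$ is the value of $\chi$ at one of its vertices, then

$$w_h=(1-\chi_0)v+\chi_0I_hW+I_h\big((\chi-\chi_0)(W-v)\big).$$

The last term has nodal values of modulus at most $C\varepsilon h$, so its gradient is at most $C\varepsilon$.

Thus $|\nabla w_h|\le1+C_2\varepsilon$ on all triangles, and $w_h/(1+C_2\varepsilon)\in K_h$. The gradient of this function differs from $\nabla v$ in $L_1$ by at most $C|Z'|+\|g\|_1+C\varepsilon\le C\varepsilon$. ∎

## 5. Approximate saddle points and proofs of the rates

For $\mu\in Y$ and $v\in K$ put

$$\Gamma(\mu,v)=\|\mu\|_1-(\mu,\nabla v)\ge0.$$

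An exact multiplier for (1) would satisfy $\nabla^*\mu=F$ and $\Gamma(\mu,u)=0$. The following substitute always exists.

**Lemma 4.** *Let $R\ge1$.*

*(a) There is $\mu_R\in Y$ with $\nabla^*\mu_R=F$ in $V^*$, $\|\mu_R\|\le CR$ and $\Gamma(\mu_R,u)\le CR^{-4}$.*

*(b) On quasi-uniform meshes there is $\mu_R\in Y_h$ with $\nabla^*\mu_R=f_h-P_hu_h$ in $V_h^*$, $\|\mu_R\|\le CR$ and $\Gamma(\mu_R,u_h)\le CR^{-1/2}$.*

*Proof.* (a) Since $u\in K$, both $g_1(\nabla u)$ and $g_2(u,\nabla u)$ are bounded. The planar Sobolev inequality $\|z\|\le C\|\nabla z\|_1$ therefore gives $|\langle F,z\rangle|\le C\|\nabla z\|_1$. By (1), $\langle F,v-u\rangle\le\langle F,v-w\rangle$ for $w\in K$. Lemma 3(a) and Young's inequality now yield

$$\langle F,v-u\rangle\le C\big(\delta(v)^{4/5}+\delta(v)\big)\le C_3\big(R\,\delta(v)+R^{-4}\big)\quad\forall v\in V.\tag{13}$$

So the linear functional $\nabla v\mapsto\langle F,v\rangle$ on $\nabla V\subset Y$ is majorized by the continuous convex function

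$$\Phi(q)=\langle F,u\rangle+C_3R\,\|(|q|-1)_+\|+C_3R^{-4}.$$

By the Hahn–Banach theorem it extends to a linear functional on $Y$ majorized by $\Phi$. The extension is bounded above on the unit ball, so it has the form $(\mu_R,\cdot)$. In particular $\nabla^*\mu_R=F$.

Maximizing $(\mu_R,q)\le\Phi(q)$ over $|q|\le1$ gives $\Gamma(\mu_R,u)\le C_3R^{-4}$. Taking $q=s\mu_R$ and letting $s\to\infty$ gives $\|\mu_R\|\le C_3R$.

(b) The bound $|\langle f_h-P_hu_h,z\rangle|\le C\|\nabla z\|_1$ holds uniformly in $h$. Repeat the argument in $\nabla V_h\subset Y_h$, using Lemma 3(b) and $\delta^{1/3}\le R\delta+R^{-1/2}$. ∎

Let $\mu^{k+1}\in\partial\theta(p^{k+1})$ be the element selected by the inclusion in (6) or (7).

**Lemma 5.** *Let $v\in K_h$, $\mu\in Y_h$ and $\xi=f_h-P_hv-\nabla^*\mu$. For each method there are $\lambda^*\in Y_h$ and numbers $E_k\ge\|\lambda^k-\lambda^*\|^2$, with $E_0\le C(1+\|\mu\|^2)$, such that*

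$$E_n+\sum_{k<n}\tau_k\big(\sigma\|u^{k+1}-v\|_V^2+2\Gamma(\mu^{k+1},v)\big)\le E_0+2T_n\big(\Gamma(\mu,v)+\langle\xi,\bar u^n-v\rangle\big).\tag{14}$$

*For method (7), also $E_n\ge\tau_n^2\|u^n-v\|_V^2$.*

*Proof.* Write $z^k=u^k-v$, $s_k=\|z^k\|_V$ and $\Lambda^k=\lambda^k-\lambda^*$. At a fixed step put

$$\tau=\tau_k,\quad q=p^{k+1}-\nabla v,\quad\zeta=\nabla u^{k+1}-p^{k+1},\quad\Delta=\Gamma(\mu^{k+1},v)-\Gamma(\mu,v).$$

Then $\nabla z^{k+1}=q+\zeta$ and $\Lambda^{k+1}=\Lambda^k+\tau\zeta$. Since $(\mu^{k+1},p^{k+1})=\|\mu^{k+1}\|_1$ and $|p^{k+1}|\le1$,

$$(\mu^{k+1}-\mu,q)\ge\Delta.\tag{15}$$

Estimate (14) follows by summation once we prove

$$E_{k+1}+\sigma\tau s_{k+1}^2+2\tau\Delta\le E_k+2\tau\langle\xi,z^{k+1}\rangle.\tag{16}$$

*Method (6).* Take $\lambda^*=k_1(\nabla v)+\mu$ and $E_k=\|\Lambda^k\|^2+\tau l_1s_k^2$. By (4) and (15), $(\Lambda^k,q)\ge m\|q\|^2+\Delta$. Testing the second line of (6) with $z^{k+1}$ therefore gives

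$$r(\zeta,\nabla z^{k+1})+(\Lambda^k,\zeta)+m\|q\|^2+\Delta\le(l_1s_k+l_2\|q\|)s_{k+1}+\langle\xi,z^{k+1}\rangle.$$

Multiply by $2\tau$, use $2xy\le x^2+y^2$ on the right, and substitute

$$2(\zeta,\nabla z^{k+1})=\|\zeta\|^2+s_{k+1}^2-\|q\|^2,\qquad2\tau(\Lambda^k,\zeta)=\|\Lambda^{k+1}\|^2-\|\Lambda^k\|^2-\tau^2\|\zeta\|^2.$$

The terms with $\|q\|^2$ cancel because $r=2m-l_2$. What remains is

$$E_{k+1}+2\sigma\tau s_{k+1}^2+\tau(r-\tau)\|\zeta\|^2+2\tau\Delta\le E_k+2\tau\langle\xi,z^{k+1}\rangle,$$

which implies (16).

*Method (7).* Put $l=l_1+l_2$ and $[z]^2=\langle(B-A_0)z,z\rangle\le(\kappa-1)\|z\|_V^2$. Take

$$\lambda^*=k_1(\nabla v)-m\nabla v+\mu,\qquad E_k=\|\Lambda^k\|^2+\tau_k(\tau_k+l)s_k^2+\tau_k(\tau_k+m)[z^k]^2.$$

With $j=\nabla(u^{k+1}-u^k)$, the first two lines of (7) read

$$\begin{gathered}k_1(p^{k+1})-mp^{k+1}+\mu^{k+1}=\lambda^{k+1}-\tau j,\\ (\tau+m)(B-A_0)(u^{k+1}-u^k)+mA_0u^{k+1}+k_2(u^k,\nabla u^k)+\nabla^*\lambda^{k+1}=f_h.\end{gathered}\tag{17}$$

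The first equation, (4) and (15) give $(\Lambda^{k+1}-\tau j,\nabla z^{k+1}-\zeta)\ge\Delta$. Expanding, we get

$$2\tau(\Lambda^{k+1},\nabla z^{k+1})\ge2\tau\Delta+\|\Lambda^{k+1}\|^2-\|\Lambda^k\|^2+\tau^2\big(s_{k+1}^2-s_k^2+\|\zeta-j\|^2\big).$$

Testing the second equation with $2z^{k+1}$ gives

$$(\tau+m)\big([z^{k+1}]^2-[z^k]^2\big)+(l+2\sigma)s_{k+1}^2-ls_k^2+2(\Lambda^{k+1},\nabla z^{k+1})\le2\langle\xi,z^{k+1}\rangle.$$

Together these yield

$$\|\Lambda^{k+1}\|^2+\tau(\tau+l)s_{k+1}^2+\tau(\tau+m)[z^{k+1}]^2+2\sigma\tau s_{k+1}^2+2\tau\Delta\le E_k+2\tau\langle\xi,z^{k+1}\rangle.$$

Let $\nu=\tau_{k+1}-\tau_k=\sigma/(4\kappa)$, so that $\nu\le m\le\tau$. Then $E_{k+1}$ exceeds the sum of the first three terms by at most

$$\kappa\nu(2\tau+\nu+m)s_{k+1}^2\le\sigma\tau s_{k+1}^2.$$

This proves (16). In both cases the bound for $E_0$ follows from $|\nabla v|\le1$. ∎

**Proof of Theorems 1 and 2.** In (14) use $2\langle\xi,z\rangle\le\frac\sigma2\|z\|_V^2+\frac2\sigma\|\xi\|_*^2$ for each $z=u^{k+1}-v$. This gives

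$$E_n+\frac\sigma2\sum_{k<n}\tau_k\|u^{k+1}-v\|_V^2\le CS_n,\qquad S_n:=1+\|\mu\|^2+T_n\big(\Gamma(\mu,v)+\|\xi\|_*^2\big).$$

By convexity of the squared norm and by the multiplier update,

$$\|\bar u^n-v\|_V^2\le CS_n/T_n,\qquad T_n\|\nabla\bar u^n-\bar p^n\|=\|\lambda^n-\lambda^0\|\le E_n^{1/2}+E_0^{1/2}\le CS_n^{1/2}.\tag{18}$$

For method (7) we also have $\|u^n-v\|_V^2\le E_n/\tau_n^2\le CS_n/T_n$. Since $|\bar p^n|\le1$, we have $\delta(\bar u^n)\le\|\nabla\bar u^n-\bar p^n\|$. It remains to choose $v$ and $\mu$.

For Theorem 1, let $v$ be a minimizer in (5), and let $\mu$ be the elementwise mean of $\mu_R$ from Lemma 4(a). Averaging does not increase the $L_1$ and $L_2$ norms, and it preserves products with $\nabla V_h$. Hence

$$\|\mu\|\le CR,\qquad\|\xi\|_*\le e_h,\qquad\Gamma(\mu,v)\le\Gamma(\mu_R,u)+\langle F,u-v\rangle\le CR^{-4}+e_h^2.$$

With $R=(T_n/\tau_0)^{1/6}$ we obtain $S_n\le C(T_n^{1/3}+T_ne_h^2)$. As $\|u-v\|_V\le e_h$, estimates (8)–(10) follow.

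For Theorem 2, take $v=u_h$ and $\mu=\mu_R$ from Lemma 4(b), with $R=(T_n/\tau_0)^{2/5}$. Then $\xi=0$ and $S_n\le CT_n^{4/5}$, which gives all three estimates. ∎

**Remark 1.** On a fixed mesh, problem (3) has an exact multiplier $\mu_h$ by Slater's condition. The choice $v=u_h$, $\mu=\mu_h$ gives $S_n=1+\|\mu_h\|^2$. For (6) this recovers the convergence $u^k\to u_h$ proved in [Lapin]. For (7) it gives $\|u^n-u_h\|_V\le C(1+\|\mu_h\|)/n$. The next section shows that the factor $\|\mu_h\|$ need not stay bounded under refinement.

## 6. An example with exact rates

**Theorem 3.** *On $\Omega=(0,1)^2$ there are data satisfying (2), with $b=0$, linear $g_1$ and bounded $f$, for which the following hold on every shape-regular family of meshes.*

*(a) Problem (1) has no multiplier in $Y$, and any exact discrete multipliers satisfy $\|\mu_h\|\to\infty$ as $h\to0$.*

*(b) Start method (6), or method (7) with $B=A_0$ and $\kappa=1$, from $u^0=0$, $\lambda^0=0$. There is $n_0$ such that for $n\ge n_0$ and $h\le h_0(n)$,*

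$$cT_n^{-5/6}\le\delta(\bar u^n)\le\|\nabla\bar u^n-\bar p^n\|\le CT_n^{-5/6}.$$

*Moreover, on this domain the exponent $4/5$ in Lemma 3(a) cannot be increased.*

*Proof. The data.* Take the distance to the complement of $(\frac14,\frac34)\times(0,\frac12)$ in the upper half-plane and extend it oddly in $x_2$. Convolve it with a radial mollifier of radius $\frac1{16}$. The result is a smooth function $u\in K$ with $u=x_2$ on $\Pi=(\frac7{16},\frac9{16})\times(0,\frac1{16})$.

Choose $0\le\chi\in C_0^\infty(\Pi)$ with $\int\chi(\frac12,t)\,dt=1$. Put

$$g_1(t)=\begin{pmatrix}2&1\\1&2\end{pmatrix}t,\qquad a=1+\chi\mathbf 1_{\{x_1>1/2\}},\qquad f=-\operatorname{div}g_1(\nabla u)-(\partial_1\chi+2\partial_2\chi)\mathbf 1_{\{x_1>1/2\}}.$$

Integration by parts gives

$$\langle F,z\rangle=\int\chi(\tfrac12,t)\,z(\tfrac12,t)\,dt.$$

Every $w\in K$ satisfies $w\le x_2=u$ on $\Pi$. Hence $u$ solves (1).

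*A test function.* Take $\varphi\in C_0^\infty(-1,1)$ with $\varphi(0)=1$, and $\psi\in C_0^\infty(0,\frac1{16})$ equal to 1 on the support of $\chi(\frac12,\cdot)$. For $0<\varepsilon<16^{-2}$ set

$$z_\varepsilon=\varepsilon\,\varphi\big((x_1-\tfrac12)/\sqrt\varepsilon\big)\,\psi(x_2).$$

Its support lies in $\Pi$ and has area at most $C\sqrt\varepsilon$. Also $|\partial_1z_\varepsilon|\le C\sqrt\varepsilon$ and $|\partial_2z_\varepsilon|\le C\varepsilon$, so $|\nabla(u+z_\varepsilon)|\le1+C\varepsilon$. Therefore

$$\langle F,z_\varepsilon\rangle=\varepsilon,\qquad\delta(u+z_\varepsilon)\le C\varepsilon^{5/4},\qquad\|z_\varepsilon\|_V\le C\varepsilon^{3/4}.$$

For every $w\in K$,

$$\varepsilon\le\langle F,u+z_\varepsilon-w\rangle\le C\|\nabla(u+z_\varepsilon-w)\|_1.$$

This proves the sharpness of $4/5$.

For any $\mu\in Y$ we have $(\mu,\nabla z_\varepsilon)\le\Gamma(\mu,u)+\|\mu\|\,\delta(u+z_\varepsilon)$. Hence

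$$\varepsilon\le\Gamma(\mu,u)+C\varepsilon^{5/4}\|\mu\|+C\varepsilon^{3/4}\|F-\nabla^*\mu\|_{V^*}.\tag{19}$$

*Part (a).* Letting $\varepsilon\to0$ in (19) excludes an exact multiplier in $Y$. If a sequence of discrete multipliers with $h\to0$ were bounded, it would have a weak limit point $\mu$. Since $u_h\to u$ in $V$, this point would satisfy $\nabla^*\mu=F$ and $\Gamma(\mu,u)=0$, which is impossible.

*Part (b).* First consider the iterations without discretization, with $V,Y,a,f$ in place of $V_h,Y_h,a_h,f_h$. Lemma 5 and the proof of Theorem 1 apply unchanged, with $v=u$, $\mu=\mu_R$ and $e_h=0$. In particular, (18) gives $\|\lambda^k\|\le CT_n^{1/6}$ for $k\le n$.

Write $\bar\zeta=\nabla\bar u^n-\bar p^n$. Since $k_1$ is linear, averaging (6) and (17) gives, respectively,

$$F-\nabla^*\bar\mu^n=\nabla^*\big(k_1(\bar p^n-\nabla u)+r\bar\zeta\big),\qquad F-\nabla^*\bar\mu^n=\nabla^*\big(k_1(\bar p^n-\nabla u)+m\bar\zeta+J\big),$$

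where $J=T_n^{-1}\sum_{k<n}\tau_k^2\nabla(u^{k+1}-u^k)$. For method (7), summation by parts and (10) yield

$$\|J\|\le Cn^{-2}\Big(1+n^{4/3}+\sum_{k<n}k^{1/3}\Big)\le CT_n^{-1/3}.$$

By (8), (9) and the first lines of (6) and (17), both methods therefore satisfy

$$\|\bar\mu^n\|\le CT_n^{1/6},\qquad\|F-\nabla^*\bar\mu^n\|_{V^*}\le CT_n^{-1/3}.$$

Apply (19) with $\mu=\bar\mu^n$ and $\varepsilon=c_1T_n^{-2/3}$. For a small fixed $c_1$, the second term on the right is at most $\varepsilon/4$. For large $n$, so is the third. Thus $\Gamma(\bar\mu^n,u)\ge\varepsilon/2$.

Now use (14) with $v=u$, $\mu=0$ and $\xi=F$. By convexity of $\Gamma(\cdot,u)$, for large $n$,

$$\langle F,\bar u^n-u\rangle\ge\Gamma(\bar\mu^n,u)-C/T_n\ge cT_n^{-2/3}.$$

The first inequality in (13) then gives $\delta(\bar u^n)\ge cT_n^{-5/6}$. The upper bound is (9).

Finally, for fixed $n$ the finite element iterates converge to the undiscretized ones in $V\times Y\times Y$ as $h\to0$. This follows by induction on $k$. By strong monotonicity, the error in $p^{k+1}$ is at most a constant times the sum of $\|a_h-a\|$ and the error in the right-hand side of the inclusion. The function $u^{k+1}$ is a Galerkin solution of a Poisson problem whose data converge in $V^*$, and the multiplier update is continuous. So the two-sided estimate holds, with adjusted $c$ and $C$, for $h\le h_0(n)$. ∎
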